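# Coherent quadrature for risk measures: a Tchakaloff theorem and optimal convergence rates

Claude

*Autonomous unpublished manuscript*

**Abstract** We study quadrature rules that approximate the risk of a continuous cost on a compact parameter space from $n$ scenarios and are themselves coherent risk measures. Such rules preserve convexity. For a finite, law-invariant coherent risk measure other than the expectation, we prove that three properties are equivalent:

- The densities in its risk envelope have a uniformly bounded ratio of largest to smallest value.
- Every $m$-dimensional space of costs admits an exact coherent rule with $O(m)$ scenarios.
- On every convex symmetric class of costs, coherent rules attain each worst-case rate $n^{-s}$, $s>1$, that any deterministic method attains from $n$ linear measurements.

A strict convex combination of the mean and the average value-at-risk has these properties, while the average value-at-risk alone does not. We also give upper and lower error bounds for bounded costs under any spectral risk measure. All bounds count cost evaluations, and the scenarios come from a nonconstructive volume argument.

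**Keywords** Stochastic optimization · Risk measures · Quadrature · Scenario generation · Gelfand widths

**Mathematics Subject Classification** 90C15 · 65D32 · 41A46 · 52A21

## 1 Introduction

In risk-averse optimization with a PDE constraint, every scenario requires a PDE solve, so the number of scenarios largely determines the cost. We consider problems of the form

$$\min_{z\in Z_{\rm ad}}\ \mathcal R\big(J(z,\xi)\big),\tag{1}$$

where $\mathcal R$ is a coherent risk measure and $\xi$ is a random parameter. For spectral $\mathcal R$, Kouri [9] discretizes the confidence level of the average value-at-risk (AVaR). His approximation is again a coherent risk measure, so a convex problem remains convex. In his PDE example, the parameter $\xi$ is then discretized by Monte Carlo sampling. We ask how accurate this second discretization can be if it, too, must preserve coherence.

For the expectation, Tchakaloff's theorem [1,19] gives a positive rule with $m$ nodes that is exact on a given $m$-dimensional space containing the constants. For risk measures, high order and convexity appear to conflict. Replacing the law of $\xi$ by a weighted sample preserves convexity, but the nonsmoothness of $\mathcal R$ limits the accuracy (Remark 1). Applying $\mathcal R$ to an interpolant or least-squares surrogate of $J$ can be very accurate, but the result is generally not monotone in the data, and convexity can be lost.

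We determine exactly when this conflict can be avoided. A *coherent rule* applies a coherent risk measure on $\mathbb R^n$ to the values of the cost at $n$ scenarios. Let $\kappa$ be the supremum of $\operatorname{ess\,sup}\theta/\operatorname{ess\,inf}\theta$ over the densities $\theta$ in the risk envelope of $\mathcal R$. Suppose that $\mathcal R$ is finite, law invariant and different from the expectation, and that costs are continuous functions on a compact metric space. Our main result, Theorem 3, has three parts.

(i) If $\kappa<\infty$, then coherence costs nothing in the order of convergence above one. Suppose that some deterministic method computes $\mathcal R$ on a convex symmetric class with error $O(n^{-s})$, $s>1$, from $n$ adaptively chosen linear measurements. Then coherent rules achieve the same rate from $n$ scenarios fixed in advance.

(ii) If $\kappa<\infty$, then every $m$-dimensional space admits an exact coherent rule with $O(\kappa\log(2\kappa)\,m)$ scenarios. Some spaces require $m\min\{\kappa,m\}/16$ scenarios.

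(iii) If $\kappa=\infty$, then both conclusions fail. No fixed number of scenarios gives exactness on all three-dimensional spaces. There is also a class on which unrestricted methods converge faster than every power of $n$, while all convexity-preserving rules have error at least $n^{-1-o(1)}$.

These results concern the number of evaluations of $J$. We do not bound the work needed to find the scenarios or to evaluate the discrete risk measure.

Earlier work on sampling for (1) includes consistency of quasi-Monte Carlo approximations [11] and quasi-Monte Carlo rates for the entropic risk [8], which is smooth but not coherent. Novak [13] bounds the error of ordinary quadrature by Kolmogorov widths in the uniform norm. Statement (i) is closest in spirit to the comparisons between function values and general linear information for $L^2$ approximation in [6,10]. Those results use least-squares surrogates, which are not monotone.

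For a finite-dimensional space, our condition on the scenarios is related to $L^1$ subspace embeddings [14,18] and to sampling for asymmetric losses [12]. We take one central idea from Reis and Rothvoss [14], namely to track the volume of a Minkowski difference while the weights of a zonotope change. We combine it with an exponential tilt, similar to the one that defines the entropic barrier [4], and with a greedy deletion of nodes. This gives a one-sided selection theorem with no dependence on the dimension, which allows us to treat infinite-dimensional classes.

Sections 2 and 3 fix notation and reduce the construction of coherent rules to an inequality for the nodes. Section 4 proves the selection theorem, and Section 5 derives the error bounds. Section 6 proves the lower bounds and the characterization. Section 7 applies the results to (1).

## 2 Notation and terminology

We write $x_\pm=\max\{\pm x,0\}$. For $v\in\mathbb R^D$, the segment from $0$ to $v$ is $[0,v]$. The support function of a compact convex set $K$ is $H_K(a)=\max_{x\in K}\langle a,x\rangle$. A *convex body* is a compact convex set with nonempty interior, and $K$ is *symmetric* if $K=-K$.

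We use the following standard facts about nonempty compact convex sets. See [16] for (G1)–(G3) and [3, Sect. 2.4] for (G4).

- **(G1)** Support functions add under Minkowski addition. In particular, $A+T\subseteq K+T$ implies $A\subseteq K$.
- **(G2)** Volume is continuous in the Hausdorff metric, and $\operatorname{vol}(K+\sum_i\lambda_iT_i)$ is a polynomial in $\lambda_i\ge0$. If $K$ is a convex body, then $\lambda\mapsto\log\operatorname{vol}(K+\lambda T)$ is concave on $[0,\infty)$.
- **(G3)** If $\dim T\le d$, then $\operatorname{vol}(K+\lambda T)$ has degree at most $d$ in $\lambda$ and nonnegative coefficients. Hence $\operatorname{vol}(K+\lambda T)\le\lambda^d\operatorname{vol}(K+T)$ for $\lambda\ge1$.
- **(G4)** There is an absolute constant $b_0\ge1$ such that $\|Y\|_4\le b_0\|Y\|_1$ for every affine function $Y$ of a random vector with log-concave density.

Let $(\Omega,\mathcal F,\mathbb P)$ be a nonatomic probability space. A *parameter* is a random element $\xi$ of a compact metric space $\Xi$. Every Borel probability measure on $\Xi$ is the law of some parameter. We identify $f\in C(\Xi)$ with the random variable $f(\xi)$ when taking expectations, norms and risks.

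A *class* is a nonempty, convex, symmetric set $F\subseteq C(\Xi)$. It need not be bounded. Its gauge $\|f\|_F=\inf\{\lambda>0:f\in\lambda F\}$ is a seminorm on $\operatorname{span}F$. Its Gelfand widths in $L^1$ are

$$c_k(F):=\inf_{\ell_1,\dots,\ell_k}\ \sup\{\|f\|_1: f\in F,\ \ell_1(f)=\dots=\ell_k(f)=0\},$$

where the $\ell_i$ are linear functionals on $\operatorname{span}F$. For $m\in\mathbb N$, we set

$$\varepsilon_m(F):=\Big(\sum_{j=0}^\infty\sqrt{2^j\,c_{2^jm}(F)}\Big)^2.$$

If $\dim\operatorname{span}F\le m$, then $\varepsilon_m(F)=0$. If $c_k(F)=O(k^{-s})$ with $s>1$, then $\varepsilon_m(F)=O(m^{-s})$.

## 3 Risk measures and coherent rules

Let $\mathcal X=L^p(\Omega,\mathcal F,\mathbb P)$ with $p\in[1,\infty)$. Throughout, $\mathcal R:\mathcal X\to\mathbb R$ is *coherent*, meaning that it is monotone, subadditive, translation equivariant and positively homogeneous. Then

$$\mathcal R(X)=\max_{\theta\in\mathfrak A}\mathbb E[\theta X],$$

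where the risk envelope $\mathfrak A=\partial\mathcal R(0)$ is a convex, weakly* compact set of probability densities [17, Sect. 6.3]. We define

$$L(\mathcal R):=\sup_{\theta\in\mathfrak A}\operatorname{ess\,sup}\theta,\qquad 
\kappa(\mathcal R):=\sup_{\theta\in\mathfrak A}\frac{\operatorname{ess\,sup}\theta}{\operatorname{ess\,inf}\theta}.$$

Thus $1\le L(\mathcal R)\le\kappa(\mathcal R)\le\infty$. By the dual representation of expectiles [2], $\kappa(\mathcal R)$ is finite exactly when $\mathcal R$ is dominated by an expectile.

A *spectral function* is a nondecreasing $h:(0,1)\to[0,\infty)$ with integral one. Writing $F_X^{-1}$ for the quantile function of $X$, we associate with $h$ the quantities

$$\mathcal R_h(X)=\int_0^1h(\beta)F_X^{-1}(\beta)\,d\beta,\qquad g_h(v)=\int_{1-v}^1h,\qquad G_h(u)=\int_0^uh.$$

The function $g_h$ is concave with $g_h(v)\ge v$, and $G_h$ is convex with $G_h(u)\le u$. Moreover, $L(\mathcal R_h)=h(1-)$ and $\kappa(\mathcal R_h)=h(1-)/h(0+)$. For example, if $\lambda,\beta\in(0,1)$, then

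$$\kappa\big((1-\lambda)\mathbb E+\lambda\,\mathrm{AVaR}_\beta\big)=1+\frac{\lambda}{(1-\lambda)(1-\beta)},\qquad \kappa(\mathrm{AVaR}_\beta)=\infty .$$

Exponential spectral risk measures and coherent expectiles also have finite $\kappa$.

If $\mathcal R$ is law invariant, then [17, Sect. 6.3]

$$\mathcal R=\sup_{h\in\mathcal H}\mathcal R_h\ \ge\ \mathbb E,\qquad\mathcal H:=\{F_\theta^{-1}:\theta\in\mathfrak A\}.\tag{2}$$

An *$n$-point rule* consists of nodes $\xi_1,\dots,\xi_n\in\Xi$, not necessarily distinct, and a function $\rho:\mathbb R^n\to\mathbb R$. We abbreviate $\rho(f)=\rho(f(\xi_1),\dots,f(\xi_n))$ and $\bar f=\max_if(\xi_i)$. The *error* of the rule on $F$ is $\sup_{f\in F}|\rho(f)-\mathcal R(f)|$. The rule is *monotone* or *coherent* if $\rho$ is.

Monotonicity is necessary for preserving convexity. Indeed, suppose that $\rho(J_1(z),\dots,J_n(z))$ is convex whenever all $J_i$ are convex. Then $z\mapsto\rho(y+|z|e_i)$ is convex and even, so it is minimized at $z=0$. We prove our upper bounds with coherent rules and our lower bounds for all monotone rules.

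**Remark 1** Reweighting a sample cannot give exactness in general. Let $\xi$ be uniform on the unit circle and let $\mathcal R\ne\mathbb E$ be spectral. Then $\mathcal R(\langle a,\xi\rangle)=c|a|$ with $c>0$. Under a law with $n$ atoms, the same risk is linear in $a$ on each of at most $n^2$ sectors. Its error on $\{|a|\le1\}$ is therefore at least a constant multiple of $n^{-4}$.

The next proposition constructs a different kind of rule. Formula (4) is analogous to the residual risk of Rockafellar and Royset [15].

**Proposition 1** *Let $F$ be a class and $\varepsilon\in[0,\infty)$. Suppose the nodes $\xi_1,\dots,\xi_n$ satisfy*

$$\mathcal R(f)\le\bar f+\varepsilon\qquad\forall f\in F.\tag{3}$$

*Then*

$$\rho(y):=\inf_{\psi\in\operatorname{span}F}\Big\{\mathcal R(\psi)+\varepsilon\|\psi\|_F+\max_i\big(y_i-\psi(\xi_i)\big)\Big\}\tag{4}$$

*defines a coherent rule with error at most $\varepsilon$ on $F$.*

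*Proof* By homogeneity, (3) gives $\mathcal R(f)\le\bar f+\varepsilon\|f\|_F$ on $\operatorname{span}F$. For $f,\psi\in\operatorname{span}F$, we therefore have

$$\mathcal R(f)\le\mathcal R(\psi)+\mathcal R(f-\psi)\le\mathcal R(\psi)+\max_i(f-\psi)(\xi_i)+\varepsilon\|\psi\|_F+\varepsilon\|f\|_F .$$

Hence $\rho(f)\ge\mathcal R(f)-\varepsilon\|f\|_F$. Taking $\psi=f$ in (4) gives $\rho(f)\le\mathcal R(f)+\varepsilon\|f\|_F$. This proves the error bound and shows that $\rho(0)=0$.

By (4), $\rho$ is monotone and translation equivariant, so it is finite. It is sublinear because the expression in braces is jointly sublinear in $(y,\psi)$. □

## 4 Selecting the scenarios

In this section, we prove the geometric result that produces nodes satisfying (3). We need two lemmas.

Let $M\subset\mathbb R^D$ be a convex body, and let $a,v\in\mathbb R^D$ with $v\ne0$. Let $\pi$ be the probability measure on $M$ with density proportional to $e^{-\langle a,x\rangle}$. Write $x=y+rv$ with $y\perp v$, and let $[r_-(y),r_+(y)]$ be the set of $r$ for which $x\in M$. We define the *flux*

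$$\tau(M,a,v):=\frac{|v|\int e^{-\langle a,\,y+r_+(y)v\rangle}\,dy}{\int_Me^{-\langle a,x\rangle}\,dx},$$

where $y$ ranges over the projection of $M$ onto $v^\perp$.

**Lemma 1** *Let $\tau=\tau(M,a,v)$ and $u=\langle a,v\rangle$. Then the following hold.*

1. *For $r\ge0$, we have $\int_{M+[0,rv]}e^{-\langle a,x\rangle}dx=\big(1+\tau\int_0^re^{-u\lambda}d\lambda\big)\int_Me^{-\langle a,x\rangle}dx$.*
2. *$\pi\big(M\setminus(M-v)\big)\le\tau\int_0^1e^{u\lambda}d\lambda$.*
3. *$\tau+u\ge0$.*
4. *For every $d\in\mathbb R^D$, we have $\langle d,v\rangle^2\le12(\tau+u_+)^2\operatorname{Var}_\pi\langle d,x\rangle$.*

*Proof* Adding $[0,rv]$ extends each chord from $r_+(y)$ to $r_+(y)+r$, which gives part 1. The set $M\setminus(M-v)$ meets each chord within $[r_+(y)-1,r_+(y)]$, which gives part 2. Integrating $ue^{-ur}$ along the chords shows that the flux defined with $r_-$ in place of $r_+$ equals $\tau+u$. This gives part 3.

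Under $\pi$, the conditional density of $r$ given $y$ attains its maximum $q(y)$ at $r_-(y)$ if $u\ge0$, and at $r_+(y)$ otherwise. Thus $\mathbb E_\pi[q]=\tau+u_+$. A density bounded by $q$ has variance at least $1/(12q^2)$. Conditioning on $y$ and applying Jensen's inequality, we obtain

$$\operatorname{Var}_\pi\langle d,x\rangle\ge\frac{\langle d,v\rangle^2}{12}\,\mathbb E_\pi[q^{-2}]\ge\frac{\langle d,v\rangle^2}{12(\tau+u_+)^2}.\qquad\square$$

**Lemma 2** *There are absolute constants $\alpha_0\in(0,1]$ and $C_1$ with the following property. Let $Y$ be a centered affine function of a random vector with log-concave density, and let $\varsigma=\|Y\|_2$. Let $\alpha\in(0,\alpha_0]$, let $A$ be an event of probability $1-\delta$ with $\delta\le2\alpha$, and let $|b|\le7\alpha\varsigma$. Then*

$$\log\mathbb E[e^{Y+b}\mathbb 1_A]\ge-\delta-C_1\alpha^{3/2}.$$

*Proof* By (G4), we have $\|Y\|_4\le b_0\varsigma$ and $\mathbb E[Y_+]=\|Y\|_1/2\ge\varsigma/(2b_0)$. Hölder's inequality gives

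$$\mathbb E[|Y|\mathbb 1_{A^c}]+|b|\le9b_0\varsigma\alpha^{3/4}.$$

If $\alpha_0$ is small enough, it follows that

$$\mathbb E[(Y+b)\mathbb 1_A]\ge-9b_0\varsigma\alpha^{3/4},\qquad\mathbb E[(Y+b)_+\mathbb 1_A]\ge\frac{\varsigma}{4b_0}.$$

We now use $e^y\ge1+y+y_+^2/2$ and minimize over $\varsigma$ to get

$$\mathbb E[e^{Y+b}\mathbb 1_A]\ge1-\delta-9b_0\varsigma\alpha^{3/4}+\frac{\varsigma^2}{32b_0^2}\ge1-\delta-648\,b_0^4\alpha^{3/2}.$$

For small $\alpha_0$, the claim follows from $\log(1-x)\ge-x-x^2$ on $[0,1/2]$. □

In the following theorem, neither $N$ nor $D$ appears in the conclusion.

**Theorem 1** *There is an absolute constant $C_0\ge1$ with the following property. Let $\varphi_1,\dots,\varphi_N\in\mathbb R^D$ be nonzero, let $p_1,\dots,p_N>0$ sum to one, and set $Q=\sum_i[0,p_i\varphi_i]$. Let $K$ be a symmetric convex body, and let $1\le\Lambda\le t$ satisfy*

$$\operatorname{vol}(K+tQ)\le e^\Lambda\operatorname{vol}(K).$$

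*Then there is an index set $S$ with $|S|\le C_0t$ such that every $a\in\mathbb R^D$ with $\langle a,\varphi_i\rangle\ge0$ for all $i\in S$ satisfies*

$$t\sum_{i=1}^Np_i\langle a,\varphi_i\rangle_-\le5\Lambda\sum_{i=1}^Np_i|\langle a,\varphi_i\rangle|+5H_K(a).\tag{5}$$

*Proof* Scale Lebesgue measure so that $\operatorname{vol}(K)=1$, and set $\eta=\Lambda/t\in(0,1]$. Let $B$ be the unit ball of the norm

$$a\mapsto\sum_ip_i|\langle a,\varphi_i\rangle|+H_K(a)/\Lambda .$$

*Step 1: the potential.* For $w\in[0,\infty)^N$, define

$$W(w)=K+\sum_i[0,w_i\varphi_i],\qquad M(w)=\{x:x+tQ\subseteq W(w)\},\qquad c(w)=\sum_iw_i\varphi_i .$$

The set $M(w)$ is compact and convex. It is contained in $W(w)$ because $0\in Q$. With the convention $\log0=-\infty$, set

$$\Phi(w,a)=\log\int_{M(w)}e^{-\langle a,x\rangle}dx-\eta\langle a,c(w)\rangle,\qquad U(w)=\log\operatorname{vol}W(w)\ge0,$$

$$\Psi(w)=\min_{a\in B}\Phi(w,a)-2U(w).$$

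For $w=tp$, (G1) gives $M(w)=K$. By symmetry and Jensen's inequality, the integral over $K$ is at least one. Also, $\eta\langle a,c(tp)\rangle\le\Lambda$ on $B$, and $U(tp)\le\Lambda$. Hence $\Psi(tp)\ge-3\Lambda$.

Call $w$ *admissible* if $\Psi(w)\ge-4\Lambda$. Let $x\in M(w)$ and $a\in B$. Comparing the support functions of $x+tQ$ and $W(w)$ at $-a$ gives

$$-\langle a,x\rangle+t\sum_ip_i\langle a,\varphi_i\rangle_-\le\Lambda+\sum_iw_i\langle a,\varphi_i\rangle_- .$$

Insert this bound into $\Phi(w,a)$ and use $\operatorname{vol}M(w)\le e^{U(w)}$. For admissible $w$, the result is

$$U(w)+t\sum_ip_i\langle a,\varphi_i\rangle_-+\eta\langle a,c(w)\rangle\le5\Lambda+\sum_iw_i\langle a,\varphi_i\rangle_-\qquad\forall a\in B.\tag{6}$$

If $\langle a,\varphi_i\rangle\ge0$ on the support of $w$, then $\langle a,c(w)\rangle\ge0$ and the last sum vanishes. By homogeneity, (5) then holds with $S=\operatorname{supp}w$. It therefore suffices to find an admissible vector with at most $C_0t$ nonzero entries.

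Taking $a=0$ in (6) gives $U(w)\le5\Lambda$. Since every $\varphi_i$ is nonzero, the admissible vectors form a bounded set. The map $w\mapsto M(w)$ is locally bounded and has closed graph, so Fatou's lemma shows that $\Phi(\cdot,a)$ is upper semicontinuous. As $U$ is continuous, $\Psi$ is upper semicontinuous. Consequently, if an index set supports an admissible vector, then $\Psi$ attains its maximum over the vectors supported in that set.

*Step 2: optimality.* Let $w$ be admissible and maximize $\Psi$ among the vectors supported in $\operatorname{supp}w$. Write $M,W,c$ for $M(w),W(w),c(w)$. The set $M$ has interior, so $\Phi(w,\cdot)$ is strictly convex and has a unique minimizer $a$ in $B$. For $i\in\operatorname{supp}w$, set

$$v_i=w_i\varphi_i,\qquad u_i=\langle a,v_i\rangle,\qquad\tau_i=\tau(M,a,v_i),\qquad\sigma_i=\tau(W,0,v_i).$$

Let $w^r$ be obtained from $w$ by multiplying $w_i$ by $1+r$, where $r>0$. Then $W(w^r)=W+[0,rv_i]$ and $M(w^r)\supseteq M+[0,rv_i]$. By Lemma 1.1, $U(w^r)=U(w)+\log(1+r\sigma_i)$ and

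$$\Phi(w^r,a')\ge\Phi(w,a')+r\big(\tau(M,a',v_i)-\eta\langle a',v_i\rangle\big)-O(r^2),$$

uniformly in $a'\in B$. The coefficient of $r$ is continuous in $a'$, and the minimizer $a$ is unique. Hence

$$\Psi(w^r)\ge\Psi(w)+r(\tau_i-\eta u_i-2\sigma_i)-o(r).$$

Since $w$ is a maximizer, we conclude that

$$\tau_i\le2\sigma_i+\eta u_i.\tag{7}$$

By (G2) and Lemma 1.1, $\sum_i\sigma_i$ is the derivative at $\lambda=1$ of $\log\operatorname{vol}(K+\lambda\sum_i[0,v_i])$. This function is concave and vanishes at $\lambda=0$, so $\sum_i\sigma_i\le U(w)\le5\Lambda$.

If $u_i<0$, then Lemma 1.3 and (7) give $-u_i\le\tau_i\le2\sigma_i$. Thus $\sum_i(u_i)_-\le10\Lambda$. Inequality (6) now gives $\eta\sum_iu_i\le15\Lambda$, and hence $\eta\sum_i(u_i)_+\le25\Lambda$. Altogether,

$$\sum_i\big(2\sigma_i+\eta(u_i)_+\big)\le35\Lambda.\tag{8}$$

*Step 3: deleting one node.* Let $w$ be as in Step 2, and suppose that $k=|\operatorname{supp}w|\ge35t/\alpha_0$. Set $\alpha=35\Lambda/k$, so that $\alpha\le\alpha_0\eta$. By (8), some $i\in\operatorname{supp}w$ satisfies $2\sigma_i+\eta(u_i)_+\le\alpha$. We fix this $i$ and omit the subscript. Then $\tau\le\alpha$ by (7), and $u_+\le\alpha/\eta\le1$.

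Let $w'$ be obtained from $w$ by setting $w_i$ to zero. Since $W=W(w')+[0,v]$, we have $\operatorname{vol}W(w')=(1-\sigma)\operatorname{vol}W$. Therefore,

$$U(w')\le U(w)-\sigma.\tag{9}$$

Let $A=M\cap(M-v)$. If $x\in A$, then $x+tQ+[0,v]\subseteq W(w')+[0,v]$. By (G1), it follows that $A\subseteq M(w')$. Let $\pi$ be the measure associated with $M$ and $a$ in Lemma 1, and let $\bar x$ be its mean. By Lemma 1.2,

$$\delta:=1-\pi(A)\le\tau(1+u_+)\le\tau+\alpha^2/\eta\le2\alpha.\tag{10}$$

Consider any point $a+d\in B$, and set $Y=-\langle d,x-\bar x\rangle$ and $b=\eta\langle d,v\rangle$. Since $c(w')=c-v$, we have

$$\Phi(w',a+d)\ge\Phi(w,a)+\eta u-\langle d,\bar x+\eta c\rangle+\log\mathbb E_\pi[e^{Y+b}\mathbb 1_A].$$

The gradient of $\Phi(w,\cdot)$ at $a$ is $-\bar x-\eta c$. Because $a$ is the minimizer over $B$, we have $-\langle d,\bar x+\eta c\rangle\ge0$. Moreover, Lemma 1.4 gives

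$$|b|\le\sqrt{12}\,(\eta\tau+\eta u_+)\|Y\|_2\le7\alpha\|Y\|_2 .$$

Thus Lemma 2 applies. Combining it with (9) and (10), we obtain

$$\Psi(w')\ge\Psi(w)+(2\sigma+\eta u-\tau)-\alpha^2/\eta-C_1\alpha^{3/2}.$$

The term in parentheses is nonnegative by (7). Hence

$$\Psi(w')\ge\Psi(w)-\omega_k,\qquad\omega_k:=\frac{35^2\Lambda t}{k^2}+C_1\Big(\frac{35\Lambda}k\Big)^{3/2}.\tag{11}$$

*Step 4: iteration.* Let $n=\lfloor C_0t\rfloor$. Since $\Lambda\le t$, we can choose the absolute constant $C_0$ so that $n\ge35t/\alpha_0$ and

$$\sum_{k>n}\omega_k\le\Lambda\Big(\frac{35^2t}n+2\cdot35^{3/2}C_1\sqrt{\Lambda/n}\Big)\le\Lambda .$$

Start from a global maximizer of $\Psi$, whose value is at least $-3\Lambda$. While the support has more than $n$ elements, delete a node as in Step 3 and maximize $\Psi$ over the vectors supported in the remaining set. The support size strictly decreases, so each loss $\omega_k$ in (11) occurs at most once. All iterates are therefore admissible, and the last one has at most $n$ nonzero entries. □

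## 5 Error bounds for coherent quadrature

We now construct the body $K$ of Theorem 1 from the Gelfand widths of a class. Law invariance is not needed for the next result.

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $F$ be a class, let $\kappa\in[1,\infty)$, and let $m\in\mathbb N$ satisfy $\varepsilon_m(F)<\infty$. Then there are $n\le C\kappa\log(2\kappa)\,m$ nodes such that*

$$\mathbb E[(f-\bar f)_+]-\kappa^{-1}\mathbb E[(f-\bar f)_-]\le40\,\varepsilon_m(F)\qquad\forall f\in F.\tag{12}$$

*For every coherent $\mathcal R$ with $\kappa(\mathcal R)\le\kappa$, these same nodes carry a coherent rule with error at most $40\,L(\mathcal R)\,\varepsilon_m(F)$ on $F$.*

*Proof* We first show that (12) implies the last assertion. Every $\theta\in\mathfrak A$ satisfies $\|\theta\|_\infty/\kappa\le\theta\le\|\theta\|_\infty$. Hence (12) gives

$$\mathbb E[\theta f]-\bar f=\mathbb E[\theta(f-\bar f)]\le40\,\|\theta\|_\infty\,\varepsilon_m(F),$$

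and Proposition 1 applies.

To prove (12), set

$$t=C_2\kappa\log(2\kappa)\,m,\qquad\Lambda=m\big(2\log(1+t/m)+4\big),\qquad n=\lfloor C_0t\rfloor .$$

We choose the absolute constant $C_2$ so large that $10(\kappa+1)\Lambda\le t$ for all $\kappa\ge1$. We claim that, for any $f_1,\dots,f_D\in F$ and $\gamma>0$, there are $n$ nodes such that

$$\mathbb E[(f-\bar f)_+]\le\frac{\|f-\bar f\|_1}{\kappa+1}+20\,\varepsilon_m(F)+\gamma,\qquad f=f_1,\dots,f_D.\tag{13}$$

Each such inequality defines a closed subset of the compact space $\Xi^n$. The claim gives these sets the finite intersection property. Some choice of nodes therefore satisfies (13) with $\gamma=0$ for all $f\in F$. Multiplying by $(\kappa+1)/\kappa$ and rearranging then gives (12). It remains to prove the claim.

*Step 1: a multilevel decomposition.* Let $\varphi=(1,f_1,\dots,f_D):\Xi\to\mathbb R^{D+1}$, with basis vectors $e_0,\dots,e_D$. We identify $\mathbb R^D$ with $e_0^\perp$. The compact convex set

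$$Q=\{\mathbb E[\zeta\varphi(\xi)]:0\le\zeta\le1\}$$

has support function $\mathbb E[\langle a,\varphi\rangle_+]$. Choose a nonincreasing sequence $\gamma_j>c_{2^jm}(F)$ such that $\Gamma=\sum_{j\ge0}\sqrt{2^j\gamma_j}$ satisfies $20\Gamma^2\le20\varepsilon_m(F)+\gamma/2$.

For each $j$, there are $2^jm$ linear functionals $\ell$ whose common zeros in $F$ have $L^1$ norm at most $\gamma_j$. Let $E_j\subseteq\mathbb R^D$ be spanned by the corresponding vectors $(\ell(f_1),\dots,\ell(f_D))$. Since $F$ is convex and symmetric, every $a\in\mathbb R^D$ orthogonal to $E_j$ satisfies

$$\Big\|\sum_la_lf_l\Big\|_1\le\gamma_j\sum_l|a_l| .$$

Let $x\in Q$, and let $x'$ be its projection onto $\mathbb R^D$. For such $a$, we get $\langle a,x'\rangle\le\gamma_j\sum_l|a_l|$. By duality, there is $x_j\in E_j$ with $|x'-x_j|_\infty\le\gamma_j$.

Fix $J\ge1$ with $2^Jm\ge D$. Replace $E_J$ by $\mathbb R^D$ and take $x_J=x'$. For $0\le j<J$, define

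$$K_j=\{y\in E_j+E_{j+1}:|y|_\infty\le2\gamma_j\},$$

and set

$$T=(\mathbb Re_0+E_0)\cap\Big(Q-Q+\sum_{j<J}K_j\Big).$$

These sets are compact, convex and symmetric, with $\dim K_j\le3\cdot2^jm$ and $\dim T\le2m$. Since $x_{j+1}-x_j\in K_j$, telescoping gives

$$Q\subseteq T+\sum_{j<J}K_j.\tag{14}$$

*Step 2: the volume bound.* Let $A_j=\Gamma\sqrt{2^j/\gamma_j}$. Then

$$A_j\ge1,\qquad\sum_{j<J}2^j/A_j\le1,\qquad\sum_{j<J}A_j\gamma_j\le\Gamma^2.$$

Define $K=mT+t\sum_{j<J}A_jK_j$. The set $K_{J-1}$ spans $\mathbb R^D$. By (14), $T$ contains a vector whose $e_0$ coordinate is one. Hence $K$ is a symmetric convex body. Using (14) and applying (G3) to each summand, we find

$$\frac{\operatorname{vol}(K+tQ)}{\operatorname{vol}(K)}\le\Big(1+\frac tm\Big)^{2m}\prod_{j<J}\Big(1+\frac1{A_j}\Big)^{3\cdot2^jm}\le e^{\Lambda-m}.$$

*Step 3: the nodes.* For $\delta\in(0,\gamma/4]$, choose a finitely valued parameter $\xi'$ in $\Xi$ with $|\varphi(\xi')-\varphi(\xi)|\le\delta$. The corresponding set $Q'$ is within Hausdorff distance $\delta$ of $Q$. For small $\delta$, we therefore have $\operatorname{vol}(K+tQ')\le e^\Lambda\operatorname{vol}(K)$. Theorem 1 selects at most $n$ values of $\xi'$. We take them as nodes and add arbitrary nodes to reach $n$.

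Let $f=f_l$ and $a=\bar fe_0-e_l$. Then $\langle a,\varphi\rangle=\bar f-f$ is nonnegative at the nodes. Also, $H_{K_j}(a)\le2\gamma_j$ and $H_{Q-Q}(a)=\|f-\bar f\|_1$. It follows that

$$H_K(a)\le m\|f-\bar f\|_1+(m+t)\sum_{j<J}2A_j\gamma_j\le m\|f-\bar f\|_1+4t\Gamma^2 .$$

Replacing $\xi'$ by $\xi$ changes each of the two expectations in (5) by at most $\delta$. Dividing (5) by $t$ and using $m\le\Lambda$, we obtain

$$\mathbb E[(f-\bar f)_+]\le\frac{10\Lambda}t\|f-\bar f\|_1+20\Gamma^2+2\delta .$$

This proves (13). □

**Remark 2** Theorem 2 has two consequences for linear problems. For $\mathcal R=\mathbb E$, inequality (3) and the minimax theorem [7] give an ordinary quadrature rule with $O(m)$ nodes, nonnegative weights summing to one, and error at most $40\varepsilon_m(F)$.

Next, take $\kappa=2$ and apply (12) to $\pm f$. Every $f\in F$ that vanishes at the nodes then satisfies $\|f\|_1\le160\varepsilon_m(F)$. Thus, for $L^1$ recovery on any class, function values attain every rate $n^{-s}$, $s>1$, that general linear measurements attain.

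For a spectral risk measure with $\kappa=\infty$, we truncate the spectral function. The cost of truncation is measured by

$$\Delta_h(\kappa):=\max_{0\le v\le1/(1+\kappa)}\{g_h(v)-G_h(\kappa v)\}.$$

The maximized function is concave and vanishes at zero. Hence $\Delta_h(\kappa)>0$ exactly when $h(1-)>\kappa h(0+)$.

**Corollary 1** *Let $\mathcal R=\mathcal R_h$ be spectral, and let $F$ be a class with $|f|\le1$ for all $f\in F$. For all $\kappa\in[1,\infty)$ and $m\in\mathbb N$, there is a coherent rule with at most $C\kappa\log(2\kappa)\,m$ nodes whose error on $F$ is at most*

$$40\min\{\kappa,h(1-)\}\,\varepsilon_m(F)+2\Delta_h(\kappa).$$

*Proof* By continuity, there is $\lambda\in(0,1]$ such that $\tilde h=\min\{\max\{h,\lambda\},\kappa\lambda\}$ has integral one. Then

$$\delta:=\int_0^1(\lambda-h)_+=\int_0^1(h-\kappa\lambda)_+,$$

and $|\mathcal R_h-\mathcal R_{\tilde h}|\le2\delta$ on $F$.

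Let $u_0$ and $v_0$ be the lengths of $\{h<\lambda\}$ and $\{h>\kappa\lambda\}$, and set $v=\min\{v_0,u_0/\kappa\}$. Then $(1+\kappa)v\le1$ and

$$g_h(v)-G_h(\kappa v)=\int_{1-v}^1(h-\kappa\lambda)+\int_0^{\kappa v}(\lambda-h).$$

Both integrals are nonnegative, and at least one equals $\delta$. Thus $\delta\le\Delta_h(\kappa)$. Finally, $\kappa(\mathcal R_{\tilde h})\le\kappa$ and $L(\mathcal R_{\tilde h})\le\min\{\kappa,h(1-)\}$, so Theorem 2 applied to $\mathcal R_{\tilde h}$ gives the result. □

## 6 Lower bounds and the characterization

In this section, $\mathcal R$ is law invariant and $\mathcal H$ is as in (2).

A *method with $n$ measurements* evaluates $n$ linear functionals of $f$ and returns an arbitrary function of the results. Each functional may depend, deterministically, on the earlier results. Let $e_n^{\rm all}(F)$ be the infimum of the worst-case errors of such methods for computing $\mathcal R$ on $F$. Let $e_n^{\rm coh}(F)$ be the corresponding infimum over coherent $n$-point rules. Clearly, $e_n^{\rm all}(F)\le e_n^{\rm coh}(F)$.

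**Proposition 2** *If $\mathcal R\ne\mathbb E$, then there is $c_{\mathcal R}>0$ such that $c_{\mathcal R}\,c_{n+1}(F)\le2e_n^{\rm all}(F)$ for all classes $F$ and all $n$.*

*Proof* Some $h\in\mathcal H$ is nonconstant, so $c_{\mathcal R}:=g_h(1/2)-1/2>0$. By concavity, $g_h(v)-v\ge2c_{\mathcal R}\min\{v,1-v\}$. For a bounded $X$ with $S(x)=\mathbb P(X>x)$, it follows that

$$\mathcal R(X)-\mathbb E[X]\ge\int_{\mathbb R}\big(g_h(S(x))-S(x)\big)dx\ge2c_{\mathcal R}\|X-\operatorname{median}X\|_1\ge c_{\mathcal R}\|X-\mathbb E[X]\|_1 .$$

Consider a method with error $e$, and let $\ell_1,\dots,\ell_n$ be the functionals it uses on the input $0$. If $f\in F$ is annihilated by these functionals and by $\mathbb E$, then the method returns the same value for $f$ and for $0$. Hence $c_{\mathcal R}\|f\|_1\le\mathcal R(f)\le2e$. □

The remaining lower bounds rest on two observations. First, if $f\in F$ is nonpositive at all nodes of a monotone rule, then $\rho(f)\le\rho(0)$. Therefore,

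$$\text{the error of the rule on }F\text{ is at least }\mathcal R(f)/2.\tag{15}$$

Second, suppose that $f\ge-b'$, $\mathbb P(f<0)\le u\le1$ and $\mathbb P(f\ge b)\ge v$, where $b,b'\ge0$. Then (2) gives

$$\mathcal R(f)\ge b\,g_h(v)-b'G_h(u)\qquad\forall h\in\mathcal H.\tag{16}$$

**Proposition 3** *Let $h\in\mathcal H$ and $m\le n\le m^2/16$. There are a parameter and a space $V\subseteq C(\Xi)$ of dimension at most $m$ such that every monotone $n$-point rule has error at least $\Delta_h(8n/m)/4$ on $\{f\in V:|f|\le1\}$.*

*Proof* Set $\kappa'=8n/m$, $k=\lfloor m/4\rfloor$ and $r=\lfloor n/k\rfloor+1$. Since $m\ge16$, we have $k\ge m/7$, and hence $r\le\kappa'\le m/2$. Let $v$ be one half of a maximizer in the definition of $\Delta_h(\kappa')$. By concavity,

$$g_h(v)-G_h(\kappa'v)\ge\Delta_h(\kappa')/2 .$$

Let $\Xi$ consist of a grid with $r$ rows and $2k$ columns, together with one further point. Give each grid point probability $v/k$. The grid then has probability $2rv\le1$, and the further point receives the rest. Let $V$ be spanned by the indicators of the rows and columns, so that $\dim V\le r+2k\le m$.

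Since $rk>n$, some row contains fewer than $k$ nodes. Choose $k$ columns that cover the nodes in this row. Let $f$ be the indicator of the row minus the indicator of these columns. Then $f$ takes values in $\{-1,0,1\}$ and is nonpositive at all nodes. Moreover, $\mathbb P(f=1)=v$ and $\mathbb P(f=-1)=(r-1)v\le\kappa'v$. The result follows from (15) and (16). □

**Remark 3** Corollary 1 and Proposition 3 bound, from both sides, the best error that coherent rules can guarantee on the unit balls of all $m$-dimensional spaces. Suppose that $n/m$ is large and $n\le m^2/16$.

For $\mathrm{AVaR}_\beta$ with $\beta\in(0,1)$, we have $\Delta_h(\kappa)=\beta/((1-\beta)\kappa)$ for large $\kappa$, so this error has order $m/n$. The beta-weighted risk measure of [9, Sect. 8.2] has $h(\beta)=6\beta^5$, and the order is $(m/n)^{6/5}$. Both statements hold up to powers of $\log(n/m)$.

**Proposition 4** *Suppose that $\kappa(\mathcal R)=\infty$.*

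1. *For every $k\ge3$, there are a parameter and a three-dimensional space on which every exact monotone rule has at least $k$ nodes.*
2. *There are a parameter and a class $F$, not necessarily uniformly bounded, such that $e_n^{\rm all}(F)=O(n^{-s})$ for every $s$, while every monotone $n$-point rule has error at least $n^{-1-o(1)}$ on $F$.*

*Proof* For part 1, take $k$ equally spaced points on the unit circle, each with probability $\nu$. Add one further point that carries the remaining probability. Let $V$ consist of the affine functions on the $k$ points, extended by zero to the further point.

Suppose that one of the $k$ points, say $x$, is not a node. The function $f(y)=\langle x,y\rangle-\cos(2\pi/k)$ in $V$ equals $b=1-\cos(2\pi/k)$ at $x$ and lies in $[-2,0]$ elsewhere. Choose $h\in\mathcal H$ with $b\,h(1-)>2k\,h(0+)$. For small $\nu$, independent of $x$, (16) gives

$$\mathcal R(f)\ge b\,g_h(\nu)-2G_h(k\nu)>0 .$$

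By (15), the rule is not exact.

For part 2, let $\Xi$ be the one-point compactification of the disjoint union of the cubes $\Xi_j=\{0,1\}^j$, $j\ge1$. Give each point of $\Xi_j$ a probability $\nu_j\in(0,4^{-j}]$, and place the rest at infinity. For $x\in\Xi_j$, define

$$f_x(y)=1-|x-y|_1\quad\text{on }\Xi_j,\qquad f_x=0\quad\text{elsewhere}.$$

This function is continuous, affine on $\Xi_j$, bounded by $j$ in absolute value, and positive only at $x$. Let $g(\nu)=\sup_{h\in\mathcal H}g_h(\nu)$, which is the risk of the indicator of an event of probability $\nu$. By monotonicity and subadditivity, $\mathcal R(|f_x|)\le j2^jg(\nu_j)$.

We claim that, for sufficiently small $\nu_j$,

$$\mathcal R(f_x)\ge c\,g(\nu_j)\qquad\forall x\in\Xi_j,\tag{17}$$

where $c>0$ does not depend on $j$. There are two cases.

- If $L(\mathcal R)=\infty$, then $g(\nu)/\nu\to\infty$ as $\nu\to0$. For small $\nu_j$, (16) gives $\mathcal R(f_x)\ge g(\nu_j)-j2^j\nu_j\ge g(\nu_j)/2$.
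- If $L(\mathcal R)<\infty$, then some $h\in\mathcal H$ has $h(0+)<1/(j2^{j+1})$. For small $\nu_j$, (16) gives $\mathcal R(f_x)\ge\nu_j/2\ge g(\nu_j)/(2L(\mathcal R))$.

This proves (17). Let $F$ be the convex hull of the functions

$$\pm\frac{2^{-\sqrt j}}{j2^jg(\nu_j)}\,f_x,\qquad x\in\Xi_j,\quad j\ge1 .$$

Every $f\in F$ is affine on each cube. Its part $f'$ supported on $\Xi_1\cup\dots\cup\Xi_j$ is therefore determined by at most $(j+1)^2$ point values. Moreover,

$$|\mathcal R(f)-\mathcal R(f')|\le\mathcal R(|f-f'|)\le2^{-\sqrt j}.$$

Thus $e_n^{\rm all}(F)$ decays faster than every power of $n$.

On the other hand, any $n$ nodes miss a point of $\Xi_j$ for $j=\lfloor\log_2n\rfloor+1$. By (15) and (17), a monotone rule has error at least $c\,2^{-\sqrt j}/(j2^{j+1})=n^{-1-o(1)}$. □

We can now prove the characterization. Let $N(\mathcal R,m)\in\mathbb N\cup\{\infty\}$ be the least $n$ such that, for every parameter, every subspace of $C(\Xi)$ of dimension at most $m$ admits an exact coherent $n$-point rule.

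**Theorem 3** *Let $\mathcal R:\mathcal X\to\mathbb R$ be a law-invariant coherent risk measure other than the expectation. Write $\kappa=\kappa(\mathcal R)$, and let $s>1$. Then the following are equivalent.*

*(a) $\kappa<\infty$.*

*(b) For every parameter and every class $F$, if $e_n^{\rm all}(F)=O(n^{-s})$, then $e_n^{\rm coh}(F)=O(n^{-s})$.*

*(c) $N(\mathcal R,3)<\infty$.*

*(d) $N(\mathcal R,m)$ is finite for every $m$, and $N(\mathcal R,m)=O(m)$.*

*When these conditions hold,*

$$\tfrac1{16}\,m\min\{\kappa,m\}\le N(\mathcal R,m)\le C\kappa\log(2\kappa)\,m\qquad\forall m\in\mathbb N.\tag{18}$$

*Proof* Assume (a). If $e_n^{\rm all}(F)=O(n^{-s})$, then Proposition 2 gives $c_k(F)=O(k^{-s})$. Hence $\varepsilon_m(F)=O(m^{-s})$. Applying Theorem 2 with $m=\lfloor n/(C\kappa\log(2\kappa))\rfloor$ proves (b).

A space $V$ of dimension at most $m$ is a class with $\varepsilon_m(V)=0$. Theorem 2 therefore gives the upper bound in (18), and hence (d). Clearly, (d) implies (c). If (a) fails, then Proposition 4 shows that both (b) and (c) fail.

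It remains to prove the lower bound in (18). Let $n=N(\mathcal R,m)$. Take $m$ equally likely points and let $V$ contain all functions on them. Applying (15) to the indicator of a point that is not a node shows that $n\ge m$.

Suppose that $n<m\min\{\kappa,m\}/16$. Then $n\le m^2/16$ and $8n/m<\kappa$. Thus $\Delta_h(8n/m)>0$ for some $h\in\mathcal H$. Proposition 3 now gives a space with no exact monotone $n$-point rule, a contradiction. □

**Remark 4** The implication from (a) to (b) fails for every $s\in(0,1)$. Let $\xi$ be uniform on $[0,1]$, let $P_k$ denote averaging over $k$ equal intervals, and set

$$F=\{f\in C[0,1]:\|f-P_kf\|_1\le k^{-s}\ \ \forall k\in\mathbb N\}.$$

Returning $\mathcal R(P_nf)$ shows that $e_n^{\rm all}(F)\le L(\mathcal R)n^{-s}$. Given a set $S$ of $n$ nodes, let $f=\min\{1,\operatorname{dist}(\cdot,S)/\delta\}$. Then

$$\|f-P_kf\|_1\le2n\min\{\delta,1/k\}\le2n\delta^{1-s}k^{-s},$$

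so $f\in F$ for small $\delta$. But $f$ vanishes on $S$, and $\mathcal R(f)\ge1-n\delta$. By (15), $e_n^{\rm coh}(F)\ge1/2$ for all $n$.

## 7 Optimization

We return to (1) and replace it by the scenario problem

$$\min_{z\in Z_{\rm ad}}\ \rho\big(J(z,\xi_1),\dots,J(z,\xi_n)\big).\tag{19}$$

Here $Z_{\rm ad}$ is a convex subset of a Banach space, and we write $J(z)=J(z,\cdot)$. When $J$ is differentiable in $z$, we call $z\in Z_{\rm ad}$ *stationary* for (19) if some subgradient $q$ of $\rho$ at $(J(z,\xi_i))_i$ satisfies

$$\sum_iq_i\langle\nabla J(z,\xi_i),z'-z\rangle\ge0\qquad\forall z'\in Z_{\rm ad}.$$

The next result gives quantitative counterparts, for the scenario discretization, of the consistency results in [9, Thms. 3 and 4].

**Theorem 4** *Let $F$ be a class containing $J(z)$ for every $z\in Z_{\rm ad}$. Let $\rho$ be a coherent rule with error at most $\varepsilon$ on $F$.*

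1. *If $J(\cdot,y)$ is convex for every $y\in\Xi$, then (19) is a convex problem.*
2. *Every minimizer of (19) is $2\varepsilon$-optimal for (1).*
3. *Suppose that $J$ is differentiable in $z$ and that $F$ also contains $\langle\nabla J(z),z'-z\rangle$ for all $z,z'\in Z_{\rm ad}$. If $z$ is stationary for (19), then some $\theta\in\mathfrak A$ satisfies*

$$\mathbb E[\theta J(z)]\ge\mathcal R(J(z))-2\varepsilon,\qquad\mathbb E[\theta\langle\nabla J(z),z'-z\rangle]\ge-\varepsilon\quad\forall z'\in Z_{\rm ad}.$$

*Proof* Part 1 holds because $\rho$ is convex and monotone. Part 2 holds because the two objective functions differ by at most $\varepsilon$.

For part 3, sublinearity of $\rho$ gives

$$\sum_iq_if(\xi_i)\le\rho(f)\le\mathcal R(f)+\varepsilon\qquad\forall f\in F,$$

and the first inequality is an equality for $f=J(z)$. The function $(\theta,f)\mapsto\sum_iq_if(\xi_i)-\mathbb E[\theta f]$ is affine in each argument and weakly* continuous in $\theta$. Since $\mathfrak A$ is convex and weakly* compact and $F$ is convex, the minimax theorem [7] provides a single $\theta\in\mathfrak A$ such that

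$$\mathbb E[\theta f]\ge\sum_iq_if(\xi_i)-\varepsilon\qquad\forall f\in F.$$

Applying this to $J(z)$ and to $\langle\nabla J(z),z'-z\rangle$ proves both inequalities. □

As an application, consider infinitely many random inputs. Let $\xi$ be uniform on $[-1,1]^{\mathbb N}$, and let $f_\nu$ denote the coefficients of $f$ in the orthonormal tensor Legendre basis.

**Corollary 2** *Let $\kappa(\mathcal R)<\infty$ and $0<r<2/3$. Suppose that each $J(z)$ is continuous on $[-1,1]^{\mathbb N}$ and that $|J(z)_\nu|\le a_\nu$ for all $z\in Z_{\rm ad}$, where $(a_\nu)\in\ell^r$. Then there are coherent $n$-point rules for which every minimizer of (19) is $O(n^{-(1/r-1/2)})$-optimal for (1). The implied constant depends only on $\kappa(\mathcal R)$, $r$ and $\|a\|_{\ell^r}$.*

*Proof* Let $F=\{f\in C(\Xi):|f_\nu|\le a_\nu\ \forall\nu\}$. Use as functionals the $k$ coefficients with the largest bounds $a_\nu$. Every remaining bound is at most $\|a\|_{\ell^r}k^{-1/r}$. Parseval's identity then gives $c_k(F)\le\|a\|_{\ell^r}k^{1/2-1/r}$. Since $1/r-1/2>1$, Theorems 2 and 4 apply. □

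Coefficient bounds of this type are established in [5] for parametric PDEs with holomorphic dependence on the inputs. For such costs, a convex mean-plus-AVaR problem has convex scenario discretizations whose order grows without bound as $r$ decreases. Neither the dimension of the control nor the number of random inputs enters the bound.

## 8 Conclusions

For law-invariant coherent risk measures other than the expectation, the number $\kappa(\mathcal R)$ decides whether high-order scenario approximation can always preserve convexity. When it is finite, Tchakaloff's theorem extends with linearly many scenarios. Coherent rules then attain every worst-case algebraic order above one that a deterministic method attains on a convex symmetric class. When it is infinite, both statements fail.

Three questions remain open. The first is whether the logarithm in (18) can be removed. The second is whether Theorem 3 holds for $s=1$. The third is whether, for the classes arising from PDEs, the nodes of Theorem 2 and the rule (4) can be computed efficiently.
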